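# Short Proofs for Adaptive Seeding under Knapsack Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In adaptive seeding, a single budget pays first for some accessible nodes of a network and then for some of their neighbors, which become available at random. Rubinstein, Seeman, and Singer proved two main theorems about this problem when nodes have arbitrary costs. It is NP-hard to approximate within any factor better than $1-1/e^{1-1/e}$, even for deterministic coverage instances, and it has a constant-factor ($\approx 0.0259$) approximation for every monotone submodular objective.

We give simpler proofs of both theorems. The lower bound follows by applying the hardness of Max-Cover to one random subfamily. The algorithm is a greedy procedure that uses no relaxation or rounding, and it improves the constant to $(1-1/e)/16-\epsilon\approx 0.0395$.

## 1 Introduction

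A marketer who wants to start a cascade in a social network can usually approach only a few of its users, and their friends are often more influential than they are. *Adaptive seeding*, introduced by Seeman and Singer [15], models the resulting trade-off. Money spent on accessible users brings their friends within reach, but leaves less to spend on the friends who turn up.

**Knapsack constraints.** Rubinstein, Seeman, and Singer [14] studied the problem with arbitrary node costs. Their two main results are a hardness threshold of $1-1/e^{1-1/e}\approx 0.469$ [14, Theorem 3.2] and a $0.0259$-approximation of the optimal adaptive policy [14, Theorem 5.11]. Both proofs pass through several intermediate results.

*How much of this machinery do the two theorems need?*

### 1.1 The difficulty in the known proofs

**Counting multiplicities.** The lower bound of [14] takes a product of two Max-Cover instances. Its analysis needs a Poisson tail bound on the number of elements covered at least $m$ times, for every constant $m$, which is obtained by reopening Feige's construction [5]. It then averages the second-stage budget over the first-stage nodes, arrives at a series in two parameters, and sets the costs by a fixed-point argument.

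**Meeting the budget in every realization.** The algorithm of [14] solves a fractional relaxation, using partial enumeration and a subroutine that approximately maximizes density. A correlation-gap theorem relates the relaxation to the adaptive optimum. Since the relaxation meets the budget only in expectation, the optimal policy is split into three parts, each with its own algorithm. One part is split again into five before rounding becomes possible.

### 1.2 Our results

**The lower bound (Theorem 3.2).** We keep the product graph of [14] and replace its analysis. If a solution buys $kt_x$ children of a first-stage node $x$, we put $x$ in a random family with probability $1-e^{-t_x}$. Up to a small error, the solution covers no larger a fraction of the product than this family covers of the original instance. With explicit costs, a tangent line bounds the expected size of the family. No multiplicity bound, series, or fixed point is needed, and the argument applies however unevenly the budget is spread.

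**The constant-factor approximation (Theorem 4.5).** We guess how the budget is divided between the stages. In each realization, the neighbors of the seeded nodes pass through a threshold test, and first-stage nodes are chosen greedily by the expected value they add to the accepted list. Every such list contains an affordable set with a quarter of its value. This handles cheap and expensive nodes together, and the only outside result used is Hoeffding's inequality.

We do not revisit the other results of [14], on the non-adaptive relaxation, small costs, and additive functions.

### 1.3 Related work

**Adaptive seeding.** Badanidiyuru et al. [2] obtain a $(1-1/e)^2$-approximation for unit costs. Cellinese et al. [3] treat a deterministic variant with more general costs, and cite [14] for its hardness. The proofs in [14] are the only earlier proofs of the two theorems that we know of.

**Hardness of approximation.** We use Feige's theorem [5] in the form that bounds ordinary coverage at every budget. A form of this kind was used by Feige, Lovász, and Tetali [6], and we quote the statement of Ezra, Feldman, and Schlesinger [4]. It corresponds to the case $m=1$ above, from which [14] derives only the weaker threshold $0.502$. A short proof from Label Cover is included in the appendix. Pricing sets against the curve $1-e^{-t}$ is familiar from Guha and Khuller [7] and also appears in [4].

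**Submodular maximization.** The threshold test, and the idea of keeping the last accepted elements, come from Kuhnle's streaming algorithm [10]. Knapsack versions appear in Li et al. [11] and Pham et al. [12]. Lemmas 4.1 and 4.2 adapt that analysis; the additional step is to apply it to the union of all one-step continuations of a scan. Maintaining a solution for each scenario inside an outer greedy loop resembles the algorithm of Stan et al. [16] for two-stage maximization with matroid constraints. Our outer loop is analyzed as in Khuller, Moss, and Naor [9], and our sampling follows Karp and Luby [8].

## 2 Preliminaries

An instance of Adaptive-Seeding consists of a bipartite graph between $X$ and $Y=\mathcal N(X)$, nonnegative rational costs $c$ on its $n$ nodes, a budget $B$, probabilities $(p_y)_{y\in Y}$, and a value oracle for a monotone submodular function $f:2^Y\to\mathbb R_+$. The *realization* $R\subseteq Y$ contains each $y$ independently with probability $p_y$. We write $f(y\mid A)=f(A\cup\{y\})-f(A)$.

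A *policy* seeds a set $S\subseteq X$ and then a set $T(R)\subseteq R\cap\mathcal N(S)$, with $c(S)+c(T(R))\le B$ for every $R$. Its value is $\mathbf E[f(T(R))]$. We fix an optimal policy $(S^*,T^*)$ and denote its value by $\mathrm{OPT}$.

A policy observes only $R\cap \mathcal N(S)$, but we may let $T$ depend on all of $R$. Indeed, the policy can draw the unobserved coordinates itself, and by independence its value is unchanged.

We assume $f(\emptyset)=0$, since a ratio achieved for $f-f(\emptyset)$ is also achieved for $f$. We also delete every $y$ that has no neighbor $x$ with $c(x)+c(y)\le B$, since no policy can seed it. Each remaining $y$ satisfies
$$p_y f(\{y\})\le \mathrm{OPT}. \tag{1}$$

## 3 The Lower Bound

The lower bound concerns the special case in which all probabilities are one and $f$ is a coverage function.

**Definition 3.1** ([14])**.** An instance of *Two-Stage Max-Cover with Knapsack* (2S-MCK) has a top layer $X$, a middle layer $Y=\mathcal N(X)$, and a bottom layer $Z$. Each middle node covers a given subset of $Z$. A solution is a pair $S\subseteq X$, $T\subseteq\mathcal N(S)$ with $c(S)+c(T)\le B$. Its value is the number of elements covered by $T$.

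**Theorem 3.2.** *For every constant $\rho>1-1/e^{1-1/e}$, approximating 2S-MCK within a factor $\rho$ is NP-hard.*

We recall the hardness of Max-Cover in Section 3.1 and prove the theorem in Section 3.2.

### 3.1 Hardness of Max-Cover

For a family $F$ of subsets of a universe $U$, let $\operatorname{miss}(F)$ be the fraction of $U$ that $F$ leaves uncovered.

**Theorem 3.3** (Feige [5]; see [4, Proposition 3.2])**.** *Fix $M>1$ and $0<\epsilon<1/e$. Given a family $X$ of subsets of $U$ and an integer $k$, it is NP-hard to tell the following cases apart.*

- ***Good:*** *some $k$ members of $X$ cover $U$.*
- ***Bad:*** *every $F\subseteq X$ with $|F|\le Mk$ satisfies*
$$\operatorname{miss}(F)\ge e^{-|F|/k}-\epsilon. \tag{2}$$

We take $M=\ln(1/\epsilon)$. In a bad instance, (2) then holds for *every* $F\subseteq X$, because its right side is negative when $|F|>Mk$.

### 3.2 The reduction

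Fix a rational number $a\in[e-2,\,e-2+\epsilon]$. Given $(X,U,k)$, build the following instance with budget $B=(a+1)k$.

- The top layer is $X$, and each top node costs $a$.
- The middle layer is $X\times X$. The node $(x,v)$ costs $1/k$, and its only parent is $x$.
- The bottom layer is $U\times U$, and $(x,v)$ covers the rectangle $x\times v$.

**Completeness:** If a family $F$ of $k$ sets covers $U$, then $S=F$ and $T=F\times F$ cover $U\times U$ at cost $ak+k=B$.

**Soundness:** Suppose the instance is bad, and let $(S,T)$ be any solution. Let $kt_x$ be the number of children of $x$ in $T$. Form a random family $F\subseteq S$ by including each $x$ independently with probability $1-e^{-t_x}$.

The concave function $1-e^{-t}$ lies below its tangent at $t=1$, which is $(e-2+t)/e$. Hence
$$\mathbf E|F|\;\le\;\sum_{x\in S}\frac{a+t_x}{e}\;=\;\frac{c(S)+c(T)}{e}\;\le\;\Big(1-\frac1e+\epsilon\Big)k. \tag{3}$$

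Fix $u\in U$. The row $\{u\}\times U$ is covered by those sets $v$ for which $(x,v)\in T$ for some $x\ni u$. There are at most $k\sum_{x\ni u}t_x$ such sets. By (2), the uncovered fraction of the row is at least
$$\prod_{x\ni u}e^{-t_x}-\epsilon\;=\;\Pr[F\text{ does not cover }u]-\epsilon.$$

Now average over $u$, apply (2) to $F$, and use Jensen's inequality with (3). The uncovered fraction of $U\times U$ is at least
$$\mathbf E[\operatorname{miss}(F)]-\epsilon\;\ge\;\mathbf E\big[e^{-|F|/k}\big]-2\epsilon\;\ge\;e^{-\mathbf E|F|/k}-2\epsilon\;\ge\;e^{-(1-1/e)}-3\epsilon.$$

So every solution covers at most a $1-1/e^{1-1/e}+3\epsilon$ fraction of the bottom layer. Taking $\epsilon$ small proves Theorem 3.2. □

## 4 Adaptive Policies

We now turn to arbitrary probabilities and monotone submodular functions. We first describe and analyze the algorithm with exact expectations. Section 4.3 replaces them by estimates. Fix a rational constant $0<\epsilon\le 1/3$.

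**Dividing the budget.** Let $\mathcal B$ consist of $0$ and all numbers $(1+\epsilon)^jc(y)\le B$, where $y\in Y$ and $j\ge0$ is an integer. Its size is polynomial in the input length. The algorithm tries each $B_2\in\mathcal B$ as the second-stage budget, leaving $B_1=B-B_2$ for the first stage. A node $y\in Y$ is *eligible* if $c(y)\le B_2$. Its *weight* is then $w(y)=c(y)/B_2\le1$, where $0/0=0$.

Call $B_2$ *correct* if it is the largest member of $\mathcal B$ not exceeding $B-c(S^*)$. For this value and every $R$,
$$c(S^*)\le B_1,\qquad \text{all nodes of }T^*(R)\text{ are eligible},\qquad w(T^*(R))\le 1+\epsilon. \tag{4}$$
The second claim holds because the cost of each node of $T^*(R)$ belongs to $\mathcal B$ and is at most $B-c(S^*)$. For the third, either $B_2=0$ and all weights vanish, or maximality gives $(1+\epsilon)B_2>B-c(S^*)$.

**Scanning.** Given a sequence $\sigma$ of first-stage nodes and a realization $R$, build a list $A_\sigma(R)$ as follows. Start with an empty list $A$. For each $x$ of $\sigma$ in turn, go through the eligible nodes $y\in (R\cap\mathcal N(x))\setminus A$ in a fixed order, and append $y$ to $A$ if
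$$f(y\mid A)\ge w(y)f(A). \tag{5}$$

The list may cost much more than $B_2$, but a constant fraction of its value is affordable.

**Lemma 4.1.** *From $A=A_\sigma(R)$ one can compute a set $T_\sigma(R)\subseteq A$ of cost at most $B_2$ and value at least $f(A)/4$.*

*Proof.* If $w(A)\le1$, take $A$. Otherwise, let $Q$ be the shortest suffix of $A$ with $w(Q)>1$, and let $P=A\setminus Q$. Summing (5) over $Q$ gives $f(A)-f(P)\ge w(Q)f(P)\ge f(P)$. Therefore
$$f(Q)\ge f(A)-f(P)\ge f(A)/2.$$
The first node of $Q$ and the rest of $Q$ each have weight at most $1$. Take the more valuable of the two. □

### 4.1 The algorithm

Write $\sigma x$ for $\sigma$ followed by $x$, and define
$$G(\sigma)=\mathbf E\big[f(A_\sigma(R))\big],\qquad \Delta_\sigma(x)=G(\sigma x)-G(\sigma).$$
The *gain* $\Delta_\sigma(x)$ is nonnegative, since $A_{\sigma x}(R)$ extends $A_\sigma(R)$.

> **Algorithm 1** ScanGreedy
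>
> For each $B_2\in\mathcal B$:
>
> 1. Start with the empty sequence $\sigma$.
> 2. While $c(\sigma)\le B_1$ and some $x\notin\sigma$ has $c(x)\le B_1$, append such an $x$ maximizing $\Delta_\sigma(x)/c(x)$. Nodes of cost zero are taken first.
> 3. Let $S_2$ consist of the last node of $\sigma$, if any, and let $S_1$ consist of the others.
> 4. For $i=1,2$, record the policy that seeds $S_i$ and then $T_\sigma(R)\cap\mathcal N(S_i)$.
>
> Return the recorded policy of highest value.

Each recorded policy spends at most $B_1$ in the first stage and at most $B_2$ in the second, so it is feasible. The two second-stage sets in Step 4 have union $T_\sigma(R)$. By submodularity and Lemma 4.1,
$$\text{one of the two policies has value at least } G(\sigma)/8. \tag{6}$$

### 4.2 The approximation guarantee

It remains to bound $G(\sigma)$ from below. Let $B_2$ be correct, and put $K=\mathrm{OPT}/(2+\epsilon)$. Although $G$ depends on the order of the nodes, it satisfies the one inequality that a greedy analysis needs.

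**Lemma 4.2.** *For every sequence $\tau$ of first-stage nodes,*
$$K\le G(\tau)+\sum_{x\in S^*\setminus\tau}\Delta_\tau(x). \tag{7}$$

*Proof.* Fix $R$ and omit it from the notation. Let $D$ be the union of $A_\tau$ and all the lists $A_{\tau x}$ with $x\in S^*\setminus\tau$. Each of these lists contains $A_\tau$, so submodularity gives
$$f(D)\le f(A_\tau)+\sum_{x\in S^*\setminus\tau}\big(f(A_{\tau x})-f(A_\tau)\big).$$

A node $y\in T^*\setminus D$ is realized, eligible, and adjacent to $S^*$. It therefore failed test (5) in one of these scans, when the list was some $A\subseteq D$. Thus
$$f(y\mid D)\le f(y\mid A)\le w(y)f(A)\le w(y)f(D).$$
By (4),
$$f(T^*)\le f(D)+\sum_{y\in T^*\setminus D}f(y\mid D)\le(2+\epsilon)f(D).$$
Combine this with the upper bound on $f(D)$ and take expectations. □

**Lemma 4.3.** *The sequence built in Step 2 satisfies $G(\sigma)\ge(1-1/e)K$.*

*Proof.* If the loop ends with $c(\sigma)\le B_1$, then $\sigma$ contains $S^*$, and (7) gives $G(\sigma)\ge K$.

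Otherwise $c(\sigma)>B_1$. Each node of $\sigma$ costs at most $B_1$, so $B_1>0$. When $x$ is appended to a prefix $\tau$, the greedy rule ensures that $c(x)\Delta_\tau(x')\le c(x')\Delta_\tau(x)$ for all $x'\in S^*\setminus\tau$. Summing over $x'$ and using (4) and (7) gives $c(x)(K-G(\tau))\le B_1\Delta_\tau(x)$. Equivalently,
$$K-G(\tau x)\le\Big(1-\frac{c(x)}{B_1}\Big)\big(K-G(\tau)\big).$$
The factors $1-c(x)/B_1$ are nonnegative, so iterating gives $K-G(\sigma)\le e^{-c(\sigma)/B_1}K\le K/e$. □

By (6), the algorithm with exact expectations achieves the ratio $\frac{1-1/e}{8(2+\epsilon)}$.

### 4.3 Estimating the expectations

The algorithm uses polynomially many expectations: the gains and the values of the recorded policies. Each has the form $\mathbf E[g(R)]$, where $g$ is efficiently computable and $0\le g(R)\le f(R)$. A valuable node may have a tiny probability, so we sample with a bias toward valuable nodes.

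**Lemma 4.4.** *For such a function $g$, one can compute a nonnegative number that is within $\epsilon\,\mathrm{OPT}/n$ of $\mathbf E[g(R)]$ with probability at least $1-\delta$, using $O(n^4\epsilon^{-2}\log(2/\delta))$ samples.*

*Proof.* Let $W(R)=\sum_{y\in R}f(\{y\})$, so that $g\le W$. Let $\mu=\sum_y p_yf(\{y\})$, which is at most $n\,\mathrm{OPT}$ by (1). If $\mu=0$, return $0$.

Otherwise, choose $y$ with probability $p_yf(\{y\})/\mu$ and draw a realization conditioned to contain $y$. This produces each set $R$ with probability $\Pr[R]\,W(R)/\mu$. Hence $\mu g(R)/W(R)$ is an unbiased estimator with values in $[0,\mu]$. By Hoeffding's inequality, the average of the stated number of samples has error at most $\epsilon\mu/n^2$ with probability at least $1-\delta$. □

We can now put the pieces together.

**Theorem 4.5.** *For every constant $\gamma>0$, there is a randomized polynomial-time algorithm for Adaptive-Seeding with arbitrary costs and a monotone submodular objective that returns a feasible policy. With probability at least $1-2^{-n}$, the value of this policy is at least*
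$$\Big(\frac{1-1/e}{16}-\gamma\Big)\mathrm{OPT}.$$
*The second stage of the policy also runs in polynomial time.*

*Proof.* Run ScanGreedy with the estimates of Lemma 4.4, using fresh samples for each. Choose $\delta$ so that, by a union bound, all estimates are accurate with probability at least $1-2^{-n}$. Assume that they are, and consider the correct $B_2$.

For a prefix $\tau$ of $\sigma$, the number $G(\tau)$ is the sum of the gains along $\tau$. Let $\widehat G(\tau)$ be the sum of their estimates. The right side of (7) is a sum of at most $n$ gains, so (7) holds for the estimates with $K$ replaced by $K-\epsilon\,\mathrm{OPT}\ge0$.

The proof of Lemma 4.3 uses no property of the gains other than (7) and nonnegativity. It therefore gives $\widehat G(\sigma)\ge(1-1/e)(K-\epsilon\,\mathrm{OPT})$, and so
$$G(\sigma)\ge(1-1/e)K-2\epsilon\,\mathrm{OPT}.$$

Choosing among the recorded policies by their estimated values loses at most $2\epsilon\,\mathrm{OPT}$. By (6), the returned policy has value at least $\big(\frac{1-1/e}{16}-O(\epsilon)\big)\mathrm{OPT}$, which suffices for small $\epsilon$. Its second stage consists of one scan and one application of Lemma 4.1. □

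## Appendix

## A Proof of Theorem 3.3

Theorem 3.3 is a published result. For completeness, we give a version of Feige's argument [5].

We use the standard hardness of Label Cover [1, 13], in its biregular form (see [5]). An instance is a biregular bipartite graph on $I\cup J$ with a map $\pi_{ij}:\Sigma\to\Gamma$ on each edge. A labeling $\lambda$ satisfies the edge $ij$ if $\pi_{ij}(\lambda(i))=\lambda(j)$. For every $\delta>0$, there are fixed alphabets $\Sigma,\Gamma$ for which it is NP-hard to decide whether some labeling satisfies all edges or every labeling satisfies at most a $\delta$ fraction.

Fix an integer $t\ge2$ and put $k=|I|$. The universe consists of all tuples $(j,i_1,\dots,i_t,z)$, where $j\in J$, the $i_s$ are neighbors of $j$ (not necessarily distinct), and $z:\Gamma\to\{1,\dots,t\}$. There is one set for each pair $(i,\alpha)\in I\times\Sigma$. It contains a tuple if, for some $s$, both $i_s=i$ and $z(\pi_{ij}(\alpha))=s$. This instance has polynomial size.

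**Completeness:** If $\lambda$ satisfies all edges, take the $k$ sets $(i,\lambda(i))$. Each tuple lies in the set $(i_s,\lambda(i_s))$ with $s=z(\lambda(j))$.

**Soundness:** Let $F$ be a family with $|F|\le Mk$, and put $\Lambda_i=\{\alpha:(i,\alpha)\in F\}$. Draw a uniformly random tuple and let $P_s=\pi_{i_sj}(\Lambda_{i_s})$. Each $i_s$ is uniform on $I$, so
$$\mathbf E|P_s|\le\mathbf E|\Lambda_{i_s}|=|F|/k\le M.$$

The tuple is uncovered exactly when $z(\beta)\ne s$ for all $s$ and all $\beta\in P_s$. If the $P_s$ are pairwise disjoint, this has probability $(1-1/t)^{\sum_s|P_s|}$ over $z$. Jensen's inequality and a union bound give
$$\operatorname{miss}(F)\ge(1-1/t)^{t|F|/k}-t^2\Pr[P_1\cap P_2\ne\emptyset].$$

To bound the last term, label each $i$ by a uniformly random member of $\Lambda_i$. Independently, for each $j$, pick a uniformly random neighbor $i'$ and label $j$ by a uniformly random member of $\pi_{i'j}(\Lambda_{i'})$. Use an arbitrary label when a set is empty. For any $L\ge1$, the expected fraction of satisfied edges is at least
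$$L^{-2}\Pr\big[P_1\cap P_2\ne\emptyset,\ |\Lambda_{i_1}|\le L,\ |\Lambda_{i_2}|\le L\big].$$
This is at most $\delta$, so Markov's inequality gives $\Pr[P_1\cap P_2\ne\emptyset]\le L^2\delta+2M/L$.

Choose $t$ so that $(1-1/t)^{t\theta}\ge e^{-\theta}-\epsilon/2$ for all $\theta\in[0,M]$. Then choose $L$, and finally $\delta$, so that $t^2(L^2\delta+2M/L)\le\epsilon/2$. This gives (2). □
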